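# The gradient spectrum and the evaluation complexity of stochastic convex black-box optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Several derivative-free methods align their search stencil with the singular vectors of accumulated gradient estimates. We determine how much can be gained from such information. The objective is an expectation of convex, possibly nonsmooth functions that can be evaluated exactly, with reusable random seeds. The second moment of their subgradients is bounded by an unknown matrix with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$. For a radius $R$ and an accuracy $\varepsilon$, put $a_i=R\sigma_i/\varepsilon$, and suppose that $a_1$ exceeds an absolute constant. For unconstrained problems with a minimizer of norm at most $R$, the minimax number of evaluations is shown to be $(\sum_i\min\{a_i,a_i^2\})^2$, up to absolute constants, for every spectrum and in every dimension. On a cube of radius $R$, the term $n\sum_i\min\{1,a_i^2\}$ must be added, up to a logarithmic factor. The upper bounds are attained by polling along the left singular vectors of a matrix of simplex gradients. If each seed can be evaluated only twice, the gain over isotropic sampling on the cube disappears for every spectrum.

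**Keywords** derivative-free optimization · bound-constrained optimization · simplex gradients · oracle complexity

## 1 Introduction

When an objective is available only through a simulation, the cost of optimizing it is counted in function evaluations. In the worst case, the absence of derivatives multiplies this cost by the number of variables. Practical objectives, however, tend to be much more sensitive in some directions than in others. It is natural to identify these directions during the run and to spend the evaluations there.

This paper determines the value of that strategy for problems of the form

$$\min_{x\in\Omega} f(x),\qquad f(x)=\mathbb E\,F(x;\xi). \tag{1}$$

Here $\xi$ is the random seed of the simulation, and $F(\cdot\,;\xi)$ is convex but not necessarily smooth. We treat the unconstrained case and the bound-constrained case

$$\Omega=[-R/\sqrt n,\;R/\sqrt n]^n. \tag{2}$$

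Any bounded box with nonempty interior takes the form (2) after shifting and rescaling the variables.

Our starting point is the gradient-informed generating set search (GIGS) of Dedoncker, Desmet and Naets [5]. It stores simplex gradients as the columns of a matrix and polls along the left singular vectors. Its authors prove first-order convergence and observe a speed-up numerically. Among their suggestions for further work are adaptive reduction of the stencil dimension and a stencil geometry that reflects the gradient information. This raises three questions. How large can the speed-up be? What does it cost to learn the stencil? Could some other use of the function values do better?

We answer them for problem (1), in terms of the spectrum of a matrix that bounds the second moment of the subgradients. Without constraints, a stencil of gradient singular vectors, combined with a random embedding, is optimal among all methods up to an absolute constant. The complexity has no term that depends explicitly on $n$, not even one of lower order. With bounds, about $n$ further evaluations are needed for each effective dimension of the problem. These statements are nonasymptotic and allow arbitrary spectra, including those of full rank.

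The classical reference point is the bound $O(nL^2R^2/\varepsilon^2)$ for subgradients of size $L$. Following Nesterov and Spokoiny [12], it was established by Duchi et al. [7] and Shamir [15], and it is optimal when only $L$ is given [7]. Principal directions of gradients are studied under the name of active subspaces [3], and they guide the evolution strategies of [1, 11]. The analyses in these two works concern the quality of gradient estimates for a given subspace. Sholokhov and Rogozin [16] obtain a reduced complexity for (1) when the gradients lie in the range of a matrix supplied by the user. Unknown low-dimensional structure is exploited in [4, 8, 17]. For smooth deterministic objectives, the dimension can be replaced by spectral quantities of the Hessian [14, 18]. To our knowledge, matching bounds for an arbitrary gradient spectrum with unknown principal directions are new.

Section 2 defines the problem classes, and Section 3 treats simplex gradients of nonsmooth functions. The method is described in Section 4 and the complexity theorems are stated in Section 5. Sections 6 and 7 prove the upper and lower bounds. Section 8 concludes.

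## 2 Problem classes

We assume that $F$ is measurable, convex in $x\in\mathbb R^n$ and integrable in $\xi$. We write $\nabla F$ for a measurable selection of subgradients. Given $\sigma_1\ge\dots\ge\sigma_n\ge0$, the class $\mathcal F(\sigma)$ consists of the instances for which some symmetric matrix $\mathbf C$ with eigenvalues $\sigma_i^2$ satisfies

$$\mathbb E\big[\nabla F(x;\xi)\nabla F(x;\xi)^T\big]\preceq\mathbf C\qquad\text{for all }x. \tag{3}$$

We call $\sigma$ the *gradient spectrum*. The eigenvectors of $\mathbf C$ and the law of $\xi$ are unknown. Since $\mathbb E\nabla F(x;\xi)\in\partial f(x)$, condition (3) implies

$$|f(x)-f(y)|\le\|\mathbf C^{1/2}(x-y)\|\le\sigma_1\|x-y\|. \tag{4}$$

A *method* is any adaptive, possibly randomized procedure. In one *evaluation* it chooses a point $x$, draws a new independent seed or reuses an earlier one, and receives the exact value $F(x;\xi)$. This is the setting of common random numbers. We consider two problems.

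- **(U)** Here $\Omega=\mathbb R^n$, and $f$ has a global minimizer of norm at most $R$.
- **(B)** Here $\Omega$ is the cube (2). All evaluation points and the output must be feasible.

Let $T_U$ and $T_B$ be the smallest evaluation budgets with which some method returns $\hat x$ satisfying $f(\hat x)-\min_\Omega f\le\varepsilon$, with probability at least $3/4$, on every instance of the respective problem in $\mathcal F(\sigma)$.

With $a_i=R\sigma_i/\varepsilon$, define

$$N=\sum_i\min\{a_i,a_i^2\},\qquad d=\sum_i\min\{1,a_i^2\},\qquad \ell=\sum_i\log(1+a_i^2). \tag{5}$$

The number $d\le n$ is the effective dimension at accuracy $\varepsilon$. Termwise comparison gives $d\le N$ and $\ell\le N$. Separating the terms with $a_i\ge1$ gives

$$\sum_ia_i^2\le N^2+N. \tag{6}$$

Multiplying all $a_i$ by $t\ge1$ multiplies each quantity in (5) by at most $t^2$. Constant factors in $\varepsilon$ and $R$ are therefore harmless.

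The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Outside Section 5 we normalize $R=1$.

## 3 Simplex gradients of nonsmooth convex functions

Let $u_1,\dots,u_n$ be an orthonormal stencil. The simplex gradient at $y$ with step length $\delta$ is the vector with components $(F(y+\delta u_i;\xi)-F(y;\xi))/\delta$ in this basis. The usual error bound requires a Lipschitz gradient. For convex functions, a random shift of the central point is enough.

**Lemma 1.** *Let $F\in\mathcal F(\sigma)$, and let $y=x+\rho v$ with $v$ uniform on $[-1,1]^n$ and independent of $\xi$. Then*

$$\mathbb E\sup_{\|u\|=1}\left|\frac{F(y+\delta u;\xi)-F(y;\xi)}{\delta}-u^T\nabla F(y;\xi)\right|\le\frac{n^2\sigma_1\delta}{\rho}.$$

*Proof.* The remainder $r(w)=F(y+w;\xi)-F(y;\xi)-w^T\nabla F(y;\xi)$ is convex and nonnegative. With $t=\delta\sqrt n$, every $\delta u$ lies in the convex hull of the points $\pm te_i$. Hence

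$$0\le r(\delta u)\le\sum_i\big[F(y+te_i;\xi)-2F(y;\xi)+F(y-te_i;\xi)\big].$$

The $i$th term has expectation $\mathbb E[\psi(y)-\psi(y-te_i)]$, where $\psi(y)=f(y+te_i)-f(y)$. By (4), $|\psi|\le\sigma_1t$. The $i$th coordinate of $y$ is uniform on an interval of length $2\rho$, so this expectation is at most $\sigma_1t^2/\rho$. Sum over $i$ and divide by $\delta$. $\square$

This allows us to work with an idealized procedure. Let $\Omega$ be the cube (2) or the unit ball. Fix $0<\gamma<1$ and $\nu>0$, and put $\rho=\gamma/(2\sqrt n)$. In iteration $k$, the procedure chooses $x_k\in(1-\gamma)\Omega$, and the hidden vector

$$g_k=\nabla F(x_k+\rho v_k;\xi_k)+\nu\zeta_k \tag{7}$$

is generated. Here $v_k$ is uniform on $[-1,1]^n$, $\xi_k$ is a new seed, and $\zeta_k\sim\mathcal N(0,I)$, all drawn independently. The procedure may then *poll* adaptively chosen directions $u$, which means that it receives $u^Tg_k$.

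**Lemma 2.** *Let $0<\delta\le\rho$. An idealized procedure with $K$ iterations can be simulated with one evaluation per iteration and at most one further evaluation per polled direction, all in $\Omega$. The two runs can be coupled to agree, except with probability at most $Kn^3\sigma_1\delta/(\rho\nu)$.*

*Proof.* By linearity and Gram–Schmidt orthogonalization, we may assume that the directions of one iteration are orthonormal. There are then at most $n$ of them. Put $y=x_k+\rho v_k$. Each ideal answer is $u^T\nabla F(y;\xi_k)$ plus an independent $\mathcal N(0,\nu^2)$ variable. The simulation uses the difference quotient of Lemma 1 plus such a variable. Its evaluation points are feasible, because $\rho v_k$ and $\rho v_k+\delta u$ lie in $\gamma\Omega$.

Two normal laws with variance $\nu^2$ whose means differ by $b$ have total variation distance at most $|b|/\nu$. Couple the answers maximally for as long as the runs agree. A union bound and Lemma 1, applied along the ideal run, give the claim. $\square$

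In the simulation, polling a complete basis yields a simplex gradient, up to the added perturbation.

## 4 An adaptive stencil

### 4.1 Basic approach

Suppose that $\mathbb E\,gg^T=\mathbf C$. Poll each member of an orthonormal basis $u_i$ with probability $p_i$, where $\sum_ip_i=1$, and divide the measured component by $p_i$. The resulting estimate of $g$ is unbiased, and its mean square is

$$\sum_i\frac{u_i^T\mathbf Cu_i}{p_i}\ge\Big(\sum_i\|\mathbf C^{1/2}u_i\|\Big)^2\ge\Big(\sum_i\sigma_i\Big)^2 .$$

Equality holds for the eigenvectors of $\mathbf C$, with $p_i$ proportional to $\sigma_i$. This singles out the GIGS stencil. In a fixed basis, such probabilities are known from attribute-efficient regression [10].

The difficulty is that the basis must be learned while the law of $g$ changes with the iterate. We therefore use two random probes to test whether the current gradient is well represented by the stored ones. If it is not, we are likely to perform a complete poll and store the result. This rule adapts online ridge leverage score sampling [2]. A constant number of probes is used for a similar purpose in [1], and the trace potential in our analysis comes from full-matrix AdaGrad [6].

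### 4.2 Implementation

Algorithm 1 is stated in the idealized form of Section 3. Unlike GIGS, it moves by a projected gradient step and has no sufficient-decrease test.

---

**Algorithm 1** Polling along gradient singular vectors

**Initialization.** Provide $\varepsilon>0$, parameters $\alpha,\beta\ge1$, and a compact convex subset $X$ of the unit ball with $0\in X$. Set $K=\lceil2\alpha^2\rceil$, $\lambda=\varepsilon\sqrt K$ and $x_1=0$. Let $\mathbf G$ be a matrix with no columns.

**For** $k=1,\dots,K$:

**Step 1: Determine the stencil.** Put $\mathbf M=I+\mathbf G\mathbf G^T$. Let $u_1,\dots,u_n$ be left singular vectors of $\mathbf G$, so that $\mathbf Mu_i=\mu_i^2u_i$ with $\mu_i\ge1$.

**Step 2: Probe.** Poll $\mathbf M^{-1/2}z_1$ and $\mathbf M^{-1/2}z_2$ for independent $z_1,z_2\sim\mathcal N(0,I)$. From the answers $t_1,t_2$, compute $q=\min\{1,(t_1^2+t_2^2)/(2\lambda^2)\}$.

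**Step 3: Poll.** With probability $q$, perform a *complete poll*: poll all $u_i$, set $\hat g_k=g_k$, and append the column $g_k/(\lambda\sqrt q)$ to $\mathbf G$. Otherwise, perform a *partial poll*: poll each $u_i$ independently with probability

$$p_i=\min\{1,\ \alpha\mu_i/K,\ \beta\mu_i^2/K\},$$

and let $\hat g_k$ be the sum of $(u_i^Tg_k)u_i/p_i$ over the polled directions.

**Step 4: Move.** Let $x_{k+1}$ be the projection of $x_k-\hat g_k/(4K\varepsilon)$ onto $X$.

**Return** $\hat x=K^{-1}\sum_{k=1}^Kx_k$.

---

For problem (B), the algorithm is applied directly. For problem (U), it is applied after a Gaussian random embedding, a device familiar from [17].

## 5 Complexity analysis

We now state the main results, deferring their proofs to the next two sections. Throughout, $\kappa$ is a sufficiently large absolute constant and we assume $\varepsilon\le R\sigma_1/\kappa$. Some such condition is needed: by (4), the origin is already a solution when $\varepsilon\ge R\sigma_1$.

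**Theorem 1 (Unconstrained problems).** *For every dimension $n$, every spectrum $\sigma$ and all $0<\varepsilon\le R\sigma_1/\kappa$,*

$$T_U\asymp N^2=\Bigg(\sum_{i=1}^n\min\Big\{\frac{R\sigma_i}{\varepsilon},\frac{R^2\sigma_i^2}{\varepsilon^2}\Big\}\Bigg)^2 .$$

**Theorem 2 (Bound-constrained problems).** *Under the same conditions,*

$$N^2+nd\ \lesssim\ T_B\ \lesssim\ N^2+n\ell\ \lesssim\ N^2+nd\log(en/d).$$

The lower bounds hold for methods that know $\sigma$. The methods attaining the upper bounds do not need it. They are given only $n$, $R$, $\varepsilon$ and a budget, and they succeed whenever the budget exceeds a constant multiple of the stated bound.

Algorithm 1 occasionally spends $n+1$ evaluations on one seed to obtain a simplex gradient. The next theorem shows that long polls are essential to the gain under bound constraints.

**Theorem 3 (Limited polls).** *Under the same conditions, a method for problem (B) that evaluates each seed at most $s$ times needs a budget*

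$$T\gtrsim\frac ns\,\frac{R^2\sum_i\sigma_i^2}{\varepsilon^2}.$$

*For $s=2$, a budget of this order is sufficient.*

With two evaluations per seed, the classical bound with $L^2=\operatorname{tr}\mathbf C$ is thus optimal for every spectrum, even one of rank one. The proof uses rare seeds with large gradients, which (3) permits. We make no such claim under an almost sure Lipschitz bound.

The stochastic subgradient method uses $O(\sum_ia_i^2)$ subgradients. Theorem 1 tells us exactly when function values achieve the same dimension-free rate $\varepsilon^{-2}$.

**Corollary 1.** *Fix $R$ and an infinite nonincreasing sequence $\sigma$ with $\sigma_1>0$, and use its first $n$ terms in dimension $n$. Then $\sup_nT_U=O(\varepsilon^{-2})$ as $\varepsilon\downarrow0$ if and only if $\sum_i\sigma_i<\infty$.*

*Proof.* By monotone convergence, $\varepsilon\sup_nN$ increases to $R\sum_i\sigma_i$. $\square$

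Table 1 illustrates the results for polynomial decay. There $d$ and $\ell$ both have order $\varepsilon^{-1/p}$, so Theorem 2 is sharp as well.

**Table 1.** Order of the complexity for $\sigma_i=i^{-p}$, $R=1$ and $n\ge\varepsilon^{-1/p}$. Constants depend on $p$.

| Decay | (U) | (B) | (B), two evaluations per seed |
|---|---|---|---|
| $1/2<p<1$ | $\varepsilon^{-2/p}$ | $n\varepsilon^{-1/p}$ | $n\varepsilon^{-2}$ |
| $p=1$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-2}\log^2(1/\varepsilon)+n\varepsilon^{-1}$ | $n\varepsilon^{-2}$ |
| $p>1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}+n\varepsilon^{-1/p}$ | $n\varepsilon^{-2}$ |

## 6 Proof of the upper bounds

### 6.1 Analysis of Algorithm 1

We use two concave, increasing potentials,

$$\Phi(\mathbf M)=\operatorname{tr}(\mathbf M^{1/2}-I),\qquad\Psi(\mathbf M)=\log\det\mathbf M.$$

Fix an iteration and put $h=g_k/\lambda$. Let $\mathbb E'$ denote expectation given the past and $g_k$, and let $\Delta$ denote the change during the iteration. The next lemma charges both the complete polls and the variance of the partial polls to the potentials.

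**Lemma 3.** *We have $\mathbb E'\Delta\mathbf M=hh^T$, and*

$$\mathbb E'q\le4e\,\mathbb E'\Delta\Psi,\qquad \mathbb E'[1-q]\,h^T\mathbf M^{-1}h\le2e\,\mathbb E'\Delta\Psi,\qquad \mathbb E'[1-q]\,h^T\mathbf M^{-1/2}h\le4e\,\mathbb E'\Delta\Phi .$$

*Proof.* The case $h=0$ is trivial. Otherwise, put $\tau=h^T\mathbf M^{-1}h$. Then $q=\min\{1,\tau\chi\}$, where $\chi$ is exponentially distributed with mean one. In particular $q>0$ almost surely, which gives the identity. Moreover,

$$\mathbb E'q\le\min\{1,\tau\}\le\frac{2\tau}{1+\tau},\qquad\mathbb E'[1-q]\le\mathbb E'e^{-\tau\chi}=\frac1{1+\tau}. \tag{8}$$

Put $t=\tau/q=\max\{\tau,1/\chi\}$. The event $\chi\ge1$ has probability $1/e$, and on it $1+t\le2(1+\tau)$. Thus

$$\mathbb E'\frac1{1+t}\ge\frac1{2e(1+\tau)}. \tag{9}$$

A complete poll replaces $\mathbf M$ by $\mathbf M_+=\mathbf M+hh^T/q\preceq(1+t)\mathbf M$. In that case $\Delta\Psi=\log(1+t)\ge t/(1+t)$. Concavity of $\Phi$ and operator monotonicity of the square root give

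$$\Delta\Phi\ge\frac{h^T\mathbf M_+^{-1/2}h}{2q}\ge\frac{h^T\mathbf M^{-1/2}h}{2q\sqrt{1+t}}\ge\frac{h^T\mathbf M^{-1/2}h}{2q(1+t)}.$$

Multiplying by the probability $q$ and using (9), we find

$$\mathbb E'\Delta\Psi\ge\frac{\tau}{2e(1+\tau)},\qquad\mathbb E'\Delta\Phi\ge\frac{h^T\mathbf M^{-1/2}h}{4e(1+\tau)}.$$

Comparison with (8) completes the proof. $\square$

**Proposition 1.** *Let $\bar f$ be convex. Suppose that the conditional mean of $g_k$, given the past, lies in $\partial\bar f(x_k)$, and that $K^{-1}\sum_k\mathbb E\,g_kg_k^T\preceq\mathbf C$. Suppose also that the quantities (5) of $\mathbf C$ satisfy $N\le\alpha$ and $\ell\le\beta$. Then Algorithm 1 satisfies*

$$\mathbb E\bar f(\hat x)-\min_X\bar f\le5\varepsilon .$$

*The number of iterations plus the expected number of polled directions is at most $11\alpha^2+15n\beta$.*

*Proof.* By Lemma 3, $\mathbb E\mathbf M\preceq I+\mathbf C/\varepsilon^2$ throughout the run. Jensen's inequality gives

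$$\mathbb E\Phi(\mathbf M)\le\sum_i\Big(\sqrt{1+a_i^2}-1\Big)\le N\le\alpha,\qquad\mathbb E\Psi(\mathbf M)\le\ell\le\beta. \tag{10}$$

Both branches of Step 3 are unbiased, so $\mathbb E'\hat g_k=g_k$. Since $1/p_i\le1+K/(\alpha\mu_i)+K/(\beta\mu_i^2)$, Lemma 3 yields

$$\mathbb E'\|\hat g_k\|^2\le\|g_k\|^2+K\lambda^2\Big(\frac{4e}{\alpha}\,\mathbb E'\Delta\Phi+\frac{2e}{\beta}\,\mathbb E'\Delta\Psi\Big).$$

By (6), $\operatorname{tr}\mathbf C\le K\varepsilon^2$. Both potentials start at zero, so summation gives

$$\sum_k\mathbb E\|\hat g_k\|^2\le(1+6e)K^2\varepsilon^2\le18K^2\varepsilon^2 .$$

Let $x_*$ minimize $\bar f$ on $X$, and put $\eta=1/(4K\varepsilon)$. Projection is nonexpansive, so

$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-2\eta\,\hat g_k^T(x_k-x_*)+\eta^2\|\hat g_k\|^2 .$$

Taking expectations, summing and using convexity, we obtain

$$\mathbb E\bar f(\hat x)-\bar f(x_*)\le\frac1{2\eta K}+9\eta K\varepsilon^2\le5\varepsilon .$$

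It remains to count the directions. Iterations and probes contribute $3K\le9\alpha^2$. By Lemma 3 and (10), complete polls contribute at most $4en\beta\le11n\beta$ in expectation. For partial polls, distinguishing $\mu_i\le2$ from $\mu_i>2$ gives

$$K\sum_ip_i\le4n\beta+2\alpha\,\Phi(\mathbf M).$$

Their expected contribution is therefore at most $4n\beta+2\alpha^2$. $\square$

The proof never requires $\mathbf G$ to estimate $\mathbf C$ accurately. This is why second moments suffice, and why the law of the gradient may vary along the run.

### 6.2 Bound-constrained problems

**Proposition 2.** *Let $\Omega$ be the cube (2) or the unit ball, and let $\alpha,\beta\ge1$. There is a method, depending only on $\Omega,\varepsilon,\alpha,\beta$, that uses $O(\alpha^2+n\beta)$ evaluations in $\Omega$ and has the following property. If $F\in\mathcal F(\sigma)$, $N\le\alpha$ and $\ell\le\beta$, it returns an $\varepsilon$-minimizer on $\Omega$ with probability at least $0.97$.*

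*Proof.* Use the vectors (7) with $\gamma=1/(2\alpha)$ and $\nu=\varepsilon/\sqrt n$. Their conditional means are subgradients of $\bar f(x)=\mathbb Ef(x+\rho v)$. Their second moments are bounded by $\mathbf C+\nu^2I$, which increases $N$ and $\ell$ by at most one. Proposition 1 thus applies with parameters $2\alpha,2\beta$ and $X=(1-\gamma)\Omega$.

The inequality $N\le\alpha$ implies $\sigma_1\le\alpha\varepsilon$. By Jensen's inequality and (4),

$$f\le\bar f,\qquad\min_X\bar f\le\min_\Omega f+\tfrac32\gamma\sigma_1\le\min_\Omega f+\varepsilon .$$

The ideal run therefore has expected error at most $6\varepsilon$.

Choose $\delta$, depending only on $n$ and $\alpha$, so that the exceptional probability in Lemma 2 is at most $0.01$. Stop the run if it would exceed 100 times the bound on its expected cost. By Markov's inequality, it finishes with error at most $600\varepsilon$ with probability at least $0.97$. Finally, replace $\varepsilon$ by $\varepsilon/600$ and multiply $\alpha,\beta$ by $600^2$. $\square$

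Given a budget $T$, take $\alpha$ and $\beta$ to be small constant multiples of $\sqrt T$ and $T/n$. This proves $T_B\lesssim N^2+n\ell$.

For the last inequality of Theorem 2, put $b=\sqrt{n/d}\ge1$. For $a>1$ we have $\log(1+a^2)\le1+2\log b+2a/b$, while $\log(1+a^2)\le a^2$ for $a\le1$. Hence

$$n\ell\le nd\log(en/d)+2N\sqrt{nd}\le nd\log(en/d)+N^2+nd .$$

The upper bound in Theorem 3 is classical. Poll one uniformly random coordinate per iteration and multiply the measured component by $n$. The estimate is unbiased, with mean square at most $n(\operatorname{tr}\mathbf C+\varepsilon^2)$. The projected gradient argument above then needs $O(n\sum_ia_i^2)$ iterations, and Lemma 2 uses two evaluations per seed.

### 6.3 Unconstrained problems

Let $\alpha\ge\max\{1,N\}$ and $m=\lceil2\alpha\rceil+2$. Draw $\mathbf A\in\mathbb R^{n\times m}$ with independent $\mathcal N(0,1/m)$ entries. We show that it suffices to minimize $f(\mathbf Ay)$ on a ball of constant radius. The computation follows the analysis of randomized range finders [9].

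By rotation invariance, we may work in an eigenbasis of $\mathbf C$. Let $r\le\alpha$ be the number of indices with $a_i>1$. Let $\mathbf A_1$ consist of the first $r$ rows of $\mathbf A$. Given a minimizer $x^*$ with $\|x^*\|\le1$, put $y^*=\mathbf A_1^\dagger(x_1^*,\dots,x_r^*)^T$, with $y^*=0$ if $r=0$. The inverse Wishart mean is

$$\mathbb E(\mathbf A_1\mathbf A_1^T)^{-1}=\frac m{m-r-1}I\preceq2I,$$

so $\mathbb E\|y^*\|^2\le2$. The first $r$ components of $\mathbf Ay^*-x^*$ vanish, and the other rows of $\mathbf A$ are independent of $y^*$. Therefore

$$\mathbb E\|\mathbf C^{1/2}(\mathbf Ay^*-x^*)\|^2=\sum_{i>r}\sigma_i^2\Big(\frac{\mathbb E\|y^*\|^2}{m}+(x_i^*)^2\Big)\le\frac{2\alpha\varepsilon^2}{m}+\varepsilon^2\le2\varepsilon^2 .$$

The function $F(\mathbf Ay;\xi)$ satisfies (3) with the matrix $\mathbf A^T\mathbf C\mathbf A$. Denote its quantity $N$ by $N_A$. This matrix has the same nonzero eigenvalues as $\mathbf C^{1/2}\mathbf A\mathbf A^T\mathbf C^{1/2}$, whose mean is $\mathbf C$. The function $t\mapsto\min\{\sqrt t,t\}$ is concave, and so is the associated trace function. Hence $\mathbb EN_A\le N$.

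By Markov's inequality and (4), with probability at least $0.97$,

$$\|y^*\|\le15,\qquad f(\mathbf Ay^*)\le f(x^*)+15\varepsilon,\qquad N_A\le100\alpha .$$

Apply Proposition 2 to $F(15\mathbf Ay;\xi)$ on the unit ball of $\mathbb R^m$. Since $\ell\le N$ for every spectrum, both parameters can be set to $22500\alpha$. The cost is $O(\alpha^2+m\alpha)=O(\alpha^2)$, and the error is at most $16\varepsilon$ with probability at least $0.94$. Rescaling $\varepsilon$, and again taking $\alpha$ proportional to $\sqrt T$, proves $T_U\lesssim N^2$. $\square$

## 7 Proof of the lower bounds

Let $b_1\ge\dots\ge b_n\ge0$ with $b_1\ge1$, and write $N(b)$ and $d(b)$ for the sums (5) with $b$ in place of $a$. Call a budget *insufficient for $b$* if there is a random instance such that, for every method with this budget, the following hold together with probability at least $0.4$:

- the instance lies in $\mathcal F(C_0b)$ and is admissible for the problem considered;
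- the error of the output exceeds $c_0$.

The absolute constants $C_0\ge1\ge c_0>0$ are determined by the constructions below.

Take $\kappa=C_0/c_0$ and $b=a/\kappa$, and multiply the instance by $\varepsilon/c_0$. The class becomes $\mathcal F(\sigma)$ and the error threshold becomes $\varepsilon$. By averaging, an insufficient budget is smaller than the corresponding complexity. Moreover, $N(b)\asymp N$ and $d(b)\asymp d$.

### 7.1 Adaptive measurements of Gaussian vectors

Let $w_1,w_2,\dots$ be independent standard Gaussian vectors. A *query* chooses an index $i$ and a direction $u$, and returns $u^Tw_i$. The directions used for one index may be assumed orthonormal. Each answer is then a standard normal variable independent of the past.

Let $P_i$ be the projector onto the directions used for index $i$, and put $y_i=P_iw_i$. Given the answers, the $w_i$ are independent with laws $\mathcal N(y_i,I-P_i)$. After at most $T$ queries,

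$$\mathbb E\sum_i\|y_i\|^2=\mathbb E\sum_i\operatorname{rank}P_i\le T. \tag{11}$$

The first lemma is a standard calculation for Gaussian linear models.

**Lemma 4.** *Let $\phi\sim\mathcal N(0,\Gamma)$, with $\Gamma\succ0$, be independent of the $w_i$. After at most $T$ adaptive queries of the form $u^T(\phi+w_i)$, the conditional law of $\phi$ is Gaussian with covariance at most $\Gamma$. For every fixed matrix $S$, its mean $\hat\phi$ satisfies $\mathbb E\|S\hat\phi\|^2\le T\|S\Gamma\|^2$.*

*Proof.* Each answer is $u_t^T\phi$ plus an independent standard normal variable. Bayes' formula gives a Gaussian law with covariance $(\Gamma^{-1}+\Pi)^{-1}$, where $\Pi=\sum_tu_tu_t^T$ and $\operatorname{tr}\Pi\le T$. This covariance is at least $\Gamma-\Gamma\Pi\Gamma$. The law of total covariance gives $\mathbb E\hat\phi\hat\phi^T\preceq\Gamma(\mathbb E\Pi)\Gamma$, and the claim follows. $\square$

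The next lemma is the main step for unconstrained problems. Loosely speaking, it takes order $D^2$ queries to find a direction that is nearly orthogonal to $D$ Gaussian vectors, however large the dimension is. The proof uses a change of measure between shifted Gaussians, as in the PAC-Bayesian treatment of random quadratic forms [13].

**Lemma 5.** *There are absolute constants $c,c_1>0$ with the following property. Let $\pi_i\le1/D$ be finitely many nonnegative weights with sum one. Suppose that a procedure makes at most $T\le cD^2$ adaptive queries $u^Tw_i$ and returns a unit vector $v$. Then $\sum_i\pi_i|w_i^Tv|\ge c_1$ with probability at least $0.99$.*

*Proof.* We may assume that the procedure is deterministic. Fix $0<\omega<1/16$. For a fixed vector $z$, define at every stage

$$V_i=1+4\omega-\|P_iz\|^2,\qquad h_i(z)=V_i^{-1/2}\exp\Big(-\frac{(y_i^Tz)^2}{2V_i}\Big),$$

with $h_i(z)=0$ when $V_i\le0$.

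A query $(i,u)$ decreases $V_i$ by $(u^Tz)^2$ and adds a normal variable of that variance to $y_i^Tz$. By the convolution identity for normal densities, the conditional mean of $h_i(z)$ is unchanged if $V_i$ stays positive. Otherwise $h_i(z)$ becomes zero. Thus $h_i(z)$ is a nonnegative supermartingale, and it starts below one.

Only one index changes in each query, and $t\mapsto t^{D\pi_i}$ is concave and nondecreasing. Hence

$$Z(z)=\prod_i\Big(\frac{1+h_i(z)}2\Big)^{D\pi_i}$$

is also a supermartingale. At the end of the procedure, $\mathbb EZ(z)\le1$ for every fixed $z$.

Let $\gamma_v=\mathcal N(v,I/D)$ and $\gamma_0=\mathcal N(0,I/D)$. The relative entropy of $\gamma_v$ with respect to $\gamma_0$ is $D/2$. For every outcome of the queries, Jensen's inequality therefore gives

$$\int\log Z\,d\gamma_v\le\frac D2+\log\int Z\,d\gamma_0 .$$

The last term has nonpositive expectation. With an independent $\zeta\sim\mathcal N(0,I)$, we conclude that

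$$\mathbb E\sum_i\pi_i\log\big(1+h_i(v+\zeta/\sqrt D)\big)\le\tfrac12+\log2<2. \tag{12}$$

Call $i$ *fitted* if $\|(I-P_i)v\|\le\omega$ and $|y_i^Tv|\le\omega$. Call it *disturbed* if $\|P_i\zeta\|$ or $|y_i^T\zeta|$ exceeds $\omega\sqrt D$. By Markov's inequality and (11), the disturbed indices have expected weight at most $2T/(\omega^2D^2)$.

Suppose that $i$ is fitted and not disturbed, and put $z=v+\zeta/\sqrt D$. Then $1-2\omega\le\|P_iz\|\le1+\omega$ and $|y_i^Tz|\le2\omega$. It follows that $\omega\le V_i\le8\omega$ and

$$h_i(z)\ge e^{-2\omega}(8\omega)^{-1/2}\ge(16\omega)^{-1/2}.$$

By (12), such indices have expected weight at most $4/\log(1/(16\omega))$.

Finally, suppose that $i$ is not fitted. Given the answers, $w_i^Tv$ is normal, and its standard deviation or the absolute value of its mean exceeds $\omega$. In either case, its law on $[-\omega^2,\omega^2]$ has density at most $1/(2\omega)$. Combining the three estimates,

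$$\mathbb E\sum_i\pi_i\,\mathbf 1\{|w_i^Tv|\le\omega^2\}\le\omega+\frac4{\log(1/(16\omega))}+\frac{2T}{\omega^2D^2}.$$

Choose $\omega$, and then $c$, so that the right side is at most $1/200$. With probability at least $0.99$, the weight on the left is then at most $1/2$. The claim follows with $c_1=\omega^2/2$. $\square$

### 7.2 The large singular values

Let $r$ be the number of indices with $b_i\ge1$. Put $S=\operatorname{diag}(b_1,\dots,b_r)$ and $H=\operatorname{tr}S\ge1$.

**Lemma 6.** *For a small absolute constant $c$, every budget $T\le cH^2$ is insufficient for $b$, in both (U) and (B).*

*Proof.* Let $Q\in\mathbb R^{n\times r}$ be a uniformly random matrix with orthonormal columns, and reveal it to the method. Independently, draw $\phi\sim\mathcal N(0,S^{-1}/H)$ and put $\theta=S\phi$, so that $\mathbb E\|\theta\|^2=1$. With seeds $w\sim\mathcal N(0,I_r)$, define

$$F(x;w)=(\phi+w)^TSQ^Tx+10\,(\|Q^Tx\|-1)_+ .$$

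With probability at least $0.99$ we have $\|\theta\|\le10$. The subgradients are then $Q(Sw+z)$, where $\|z\|\le20$ and $z$ does not depend on $w$. Since $S\succeq I$, their second moment is at most $401\,QS^2Q^T$. Also, $-Q\theta/\|\theta\|$ is a global minimizer. The instance is therefore admissible.

In both problems, the optimal value is at most $-\|Q\theta\|_1/\sqrt n$, a value attained at a vertex of the cube. For $t>0$,

$$\mathbb P(\|\theta\|\le t)\le\sqrt e\;\mathbb Ee^{-\|\theta\|^2/(2t^2)}=\sqrt e\prod_{i\le r}\Big(1+\frac{b_i}{Ht^2}\Big)^{-1/2}\le\sqrt e\,t .$$

The direction of $Q\theta$ is uniform on the sphere. Its $\ell_1$ norm, divided by $\sqrt n$, is thus bounded away from zero in probability, uniformly in $n$. Hence there is an absolute $c_2\in(0,1)$ such that the optimal value is at most $-c_2$ with probability at least $0.98$.

An evaluation is a query as in Lemma 4, plus a known term. The conditional mean $\hat\theta$ therefore satisfies $\mathbb E\|\hat\theta\|^2\le T/H^2$. For small $c$, we have $\|\hat\theta\|\le c_2/2$ with probability at least $0.99$. By symmetry of the conditional law, $(\theta-\hat\theta)^TQ^T\hat x\ge0$ with probability at least $1/2$. On these two events,

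$$f(\hat x)\ge-\tfrac12c_2\|Q^T\hat x\|+10\,(\|Q^T\hat x\|-1)_+\ge-\tfrac12c_2 .$$

All the events above hold together with probability at least $0.46$, and the error is then at least $c_2/2$. $\square$

### 7.3 The effective dimension

If $d(b)\ge3$, let $J=\{2,\dots,\lfloor n/2\rfloor+1\}$. Otherwise, let $J=\{1\}$. Put

$$D=\sum_{i\in J}\min\{1,b_i^2\},\qquad\pi_i=\min\{1,b_i^2\}/D\quad(i\in J).$$

In the first case, monotonicity of $b$ gives $D\ge(d(b)-1)/2$. In both cases, $\max\{1,d(b)/3\}\le D\le n$ and $\pi_i\le1/D$.

Draw independent vectors $\phi\sim\mathcal N(0,4I_n/D)$ and $w_i\sim\mathcal N(0,I_n)$ for $i\in J$, and define

$$g_i=\sqrt{D/n}\,(\phi+w_i).$$

The seed is an index $i$ with law $\pi$, which we reveal to the method. The two instances are

$$F_B(x;i)=g_i^Tx,\qquad F_U(x;i)=|g_i^Tx+1| .$$

*The spectral condition.* Let $W$ have columns $w_i$. For both instances, the second moment of the subgradients is at most

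$$\sum_i\pi_ig_ig_i^T\preceq\frac{2D}n\phi\phi^T+\frac2nW\operatorname{diag}(D\pi_i)W^T .$$

We have $\mathbb E(D/n)\|\phi\|^2=4$, and the standard bound $\mathbb E\|W\|\le2\sqrt n$ holds (see [9, Section 10]). Thus $(D/n)\|\phi\|^2$ and $\|W\|^2/n$ are both bounded by an absolute constant with probability at least $0.99$.

On this event, if $d(b)\ge3$, the $j$th eigenvalue of the second term is $O(\min\{1,b_{j+1}^2\})$ for $j<n$. The first term has rank one. By interlacing and $b_1\ge1$, the $j$th eigenvalue of the sum is $O(b_j^2)$ for all $j$. If $J=\{1\}$, the left side itself has rank one and bounded norm. In either case, both instances lie in $\mathcal F(C_0b)$.

*The information in the evaluations.* Each evaluation can be computed from one query $u^T(\phi+w_i)$. Let $v$ be the direction of the output, chosen arbitrarily if $\hat x=0$, and put $\bar w=\sum_i\pi_iw_i$. Lemma 4 gives

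$$\mathbb E(\phi^Tv)^2\le16T/D^2+4/D.$$

Conditionally on $\phi$, the queries are equivalent to queries $u^Tw_i$. Given also their answers, $\bar w$ has covariance at most $\sum_i\pi_i^2I\preceq I/D$ and mean $\sum_i\pi_iy_i$. This mean is a martingale with at most $T$ increments, each of mean square at most $1/D^2$. Consequently,

$$\mathbb E\big[(\phi^Tv)^2+(\bar w^Tv)^2\big]\le\frac{17T}{D^2}+\frac5D. \tag{13}$$

**Lemma 7.** *There are absolute constants $c,n_0>0$ such that the following holds for $n\ge n_0$. For any method for (B) with budget $T\le cnD$, with probability at least $0.97$, $F_B$ lies in $\mathcal F(C_0b)$ and the error is at least $1/2$.*

*Proof.* The objective is $\bar g^Tx$, where $\bar g=\sqrt{D/n}\,(\phi+\bar w)$. The components of $\bar g$ are independent centered normal variables with a common variance of at least $4/n$. For large $n$, the optimal value $-\|\bar g\|_1/\sqrt n$ is therefore at most $-1$ with probability at least $0.99$.

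A feasible output has norm at most one, so (13) gives

$$\mathbb Ef(\hat x)^2\le\frac{34T}{nD}+\frac{10}n .$$

For small $c$ and large $n_0$, we obtain $f(\hat x)\ge-1/2$ with probability at least $0.99$. $\square$

Without constraints, a method could try to compensate for a poor direction by taking a very long step. Lemma 5 rules this out.

**Lemma 8.** *There are absolute constants $c,D_0>0$ such that, for $D\ge D_0$, every budget $T\le cD^2$ is insufficient for $b$ in problem (U).*

*Proof.* We use $F_U$. Since $D_0$ is large, we have $|J|\le n/2$ and $n\ge D_0$. Let $\theta$ be the projection of $\sqrt{D/n}\,\phi$ onto the orthogonal complement of the $w_i$. Then $\|\theta\|^2$ is $4/n$ times a chi-squared variable with at least $n/2$ degrees of freedom. Hence $\|\theta\|\ge1$ with probability at least $0.99$. The point $x^*=-\theta/\|\theta\|^2$ then lies in the unit ball and satisfies $g_i^Tx^*=-1$ for all $i$. It is a global minimizer, with $f(x^*)=0$.

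Apply Lemma 5 conditionally on $\phi$ and on the seeds, and apply Markov's inequality to (13). For small $c$ and large $D_0$, with probability at least $0.98$,

$$\sum_i\pi_i|w_i^Tv|\ge c_1,\qquad|\phi^Tv|+|\bar w^Tv|\le c_1/6 .$$

Write $\hat x=t\sqrt{n/D}\,v$ with $t\ge0$. Jensen's inequality and the triangle inequality give

$$f(\hat x)=\sum_i\pi_i\big|1+t(\phi+w_i)^Tv\big|\ge\max\Big\{1-\frac{tc_1}6,\ \frac{5tc_1}6-1\Big\}\ge\frac12 .$$

Together with the spectral condition, these events have probability at least $0.96$. $\square$

### 7.4 Completion of the proofs

*Proof of the lower bounds in Theorems 1 and 2.* We have $N(b)\le H+d(b)\le H+3D$.

For (U), Lemmas 6 and 8 give $T_U\gtrsim H^2+D^2$ when $D\ge D_0$. When $D<D_0$, the same bound follows from Lemma 6 alone, because $H\ge1$. Hence $T_U\gtrsim N^2$.

For (B), Lemmas 6 and 7 give $T_B\gtrsim H^2+nD$ when $n\ge n_0$. When $n<n_0$, Lemma 6 again suffices. Since $D^2\le nD$, we conclude that $T_B\gtrsim N^2+nd$. $\square$

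*Proof of the lower bound in Theorem 3.* For $n<n_0$, the claim follows from Theorem 2 and (6). For $n\ge n_0$, construct $F_B$ with $b=\sigma/\sigma_1$, so that $D\ge\sum_ia_i^2/(3a_1^2)$. Put $p=(\kappa/a_1)^2\le1$. Add to the seed an independent Bernoulli variable $\chi$ with mean $p$, and define

$$F(x;i,\chi)=\frac{\varepsilon}{c_0p}\,\chi\,F_B(x;i).$$

The objective is multiplied by $\varepsilon/c_0$, and the gradient spectrum by $\varepsilon/(c_0\sqrt p)$. Thus $F\in\mathcal F(\sigma)$ whenever $F_B\in\mathcal F(C_0b)$.

A method with budget $T$ uses at most $T$ seeds and evaluates each at most $s$ times. With probability at least $0.99$, it therefore makes at most $100spT$ evaluations on seeds with $\chi=1$. All other evaluations return zero.

We can thus simulate the method on $F_B$ with budget $100spT$, drawing the variables $\chi$ ourselves and stopping if this budget runs out. If $100spT\le cnD$, Lemma 7 shows that, with probability at least $0.96$, the instance is admissible and the error exceeds $\varepsilon$. A successful method must therefore have

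$$T\gtrsim\frac{nD}{sp}\gtrsim\frac ns\sum_ia_i^2 .\qquad\square$$

## 8 Conclusion

For stochastic convex problems with common random numbers, the gradient spectrum determines the cost of working without derivatives. The unconstrained complexity is $N^2$ up to absolute constants. It is attained by a random embedding followed by polling along the singular vectors of stored simplex gradients. Bounds on the variables add a cost of about $n$ evaluations per effective dimension. In that case, no method limited to two evaluations per seed improves on the order of isotropic sampling.

The results assume convexity and exact function values, and the simulation in Section 3 uses small step lengths. We have not optimized the constants or tested the method numerically. It remains open whether the logarithmic factor in Theorem 2 can be removed for all spectra, and what the unconstrained complexity is with two evaluations per seed. It would also be of interest to obtain the same bounds with a method that, like GIGS, accepts steps by a sufficient-decrease test.
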